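# Slepian functions of large index for arbitrary time and frequency sets: simple eigenvalues, polynomial asymptotics and sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

The doubly orthogonal sequence attached to a time set $A$ and a frequency set $c\Omega$ is studied for arbitrary sets $A,\Omega\subset[-1,1]$ of positive measure, where in general no commuting differential operator is available. For every index $k\ge C_0c$, with $C_0$ an absolute constant, we prove that the $k$th eigenvalue is simple. We also prove that the $k$th eigenfunction satisfies the weighted bound of the Legendre polynomials, with an absolute constant, on every interval contained in $A$. Up to an error $O((1+c)^2/k)$, this eigenfunction is a modulated orthogonal polynomial of $A$. Up to a factor $\exp O(c(1+c)/k)$, the eigenvalue is an explicit expression in the leading coefficients of the orthogonal polynomials of $A$ and $\Omega$. The main ingredient is a duality formula between Cauchy transforms in time and in frequency. When $A$ is a union of $J$ intervals, it follows that $J(s+c)$ random samples, up to logarithms, recover with high probability all $s$-sparse combinations of the first $N$ eigenfunctions, however small their eigenvalues.

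*Key words:* Doubly orthogonal sequences, Slepian functions, multiband signals, orthogonal polynomials, compressed sensing, preconditioning.
*MSC:* 42C05; 45C05; 94A12; 94A20

## 1 Introduction

Compressed sensing recovers a sparse expansion from few point values when the basis functions are uniformly bounded, possibly after multiplication by a common weight. Rauhut and Ward [13] showed that the Chebyshev weight does this for the Legendre polynomials. Gosse [9] carried their preconditioning over to the Prolate Spheroidal Wave Functions (PSWF). He presented these as one instance of the doubly orthogonal sequences of Bergman and Seip [14], and he suggested extending his bounds to unions of intervals ([9], Remark 2). For a Slepian parameter $c$ and sparsity $s$, his two theorems require about $cs$ and $c^2s$ samples. Both stop working once the eigenvalues fall below a threshold.

The obstacle to such an extension is general. Fine information on individual PSWF comes from a differential operator which commutes with the concentration operator [15]. It yields simple eigenvalues, the number of zeros, and uniform approximations such as those of Bonami and Karoui [2]. Such an operator is exceptional [10].

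Without it, the available results mostly concern eigenvalues. Landau and Widom [11] counted those of the transition region for unions of intervals, and explicit counts for multiband matrices appear in [8]. Widom [16] studied the decay of small eigenvalues of convolution operators on an interval. Filonov and Pushnitski [4] related $k$th root asymptotics in the Bargmann space to orthogonal polynomials. Orthogonal polynomials also describe the flat limit, in which the index is fixed and $c\to0$ [1]. Bounds on eigenfunctions are known for particular kernels; see for instance [7].

In this paper we describe individual eigenfunctions for all sets $A,\Omega\subset[-1,1]$ of positive measure and all indices $k\ge C_0c$. The constants do not depend on the sets.

In §2, the problem is rewritten as the singular value decomposition of the kernel $e^{cxy}$ between two measures on the unit disc. We introduce an entire function $E$ which vanishes identically for orthogonal polynomials, and we express it through the dual singular function.

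§3 turns this formula into a self-improving estimate, which a deformation of the measures carries from the unit circle to the general case. Theorem 1 states that, for $k\ge C_0c$, the $k$th singular value is simple and separated from its neighbours by a factor $O(c/k)$. It also locates the zeros of the singular function in a large disc.

In §4, we obtain for the same indices
$$\lambda_k=\frac{c}{2\pi}\left(\frac{c^k}{k!\,\gamma_k(A)\gamma_k(\Omega)}\right)^2e^{O(c(1+c)/k)},$$
where $\gamma_k$ denotes the leading coefficient of the $k$th orthonormal polynomial. The eigenfunctions are identified as well (Theorem 2).

§5 returns to preconditioning. Theorem 3 gives $|\varphi_k(t)|^2\le C/\sqrt{(t-a)(b-t)}$ on each interval $(a,b)\subset A$, again for $k\ge C_0c$. Theorem 4 treats all indices together. If $A$ consists of $J$ intervals, it gives the Restricted Isometry Property (RIP) from $J(s+c)$ samples, up to logarithms.

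We are not aware of earlier results of this kind for general $A$ and $\Omega$. The range $k\gtrsim c$ has the right order (Remark 3), but $C_0$ is large and the transition region is not described. The same scale occurs in Novak's work [12] on the Harish-Chandra–Itzykson–Zuber integral, which is a normalized determinant of our kernel. That work is not used here.

## 2 Bergman's restriction operator for general sets

The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. The absolute constant $C_0\ge28000$ will be enlarged finitely many times. We write $\oint_r$ for $\frac1{2\pi i}\int_{|z|=r}$.

### 2.1 Doubly orthogonal sequences and singular pairs

Let $A,\Omega\subset[-1,1]$ have positive measure, and let $c>0$. Let $\mathcal T$ be multiplication by $\chi_A$, and let $\mathcal P$ be the orthogonal projection of $L^2(\mathbb R)$ onto the functions with angular frequencies in $c\Omega$. On $L^2(A)$, the operator $\mathcal{TPT}$ has kernel $\frac c{2\pi}\int_\Omega e^{ic(t-t')\xi}d\xi$. We denote its eigenvalues by $\lambda_0\ge\lambda_1\ge\dots$ and its eigenfunctions, orthonormal in $L^2(A)$, by $\varphi_k$. The PSWF correspond to $A=\Omega=[-1,1]$.

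The proofs require a wider class. Let $\mu,\nu$ be finite positive measures on the closed unit disc, both with infinite support, and put
$$\mathcal F:L^2(\nu)\to L^2(\mu),\qquad \mathcal Fg(x)=\int e^{cxy}g(y)\,d\nu(y).$$
We single out two cases:

- the **Fourier case**, where $\mu$ lives on $[-1,1]$ and $\nu$ on $i[-1,1]$;
- the **Slepian case**, where moreover $d\mu=\chi_A\,dx$ and $\nu$ is the image of $\chi_\Omega\,d\xi$ under $\xi\mapsto i\xi$.

If $q$ is a polynomial and $\mathcal F\bar q=0$, then the entire function $\mathcal F\bar q$ vanishes identically. Hence $\int y^j\bar q\,d\nu=0$ for all $j$, and $q=0$. The singular values $\sigma_0\ge\sigma_1\ge\dots$ of $\mathcal F$ are therefore all positive.

A **pair** for a singular value $\sigma$ consists of unit vectors $u\in L^2(\mu)$ and $v\in L^2(\nu)$ such that
$$\sigma u(x)=\int e^{cxy}\,\overline{v(y)}\,d\nu(y),\qquad \sigma v(y)=\int e^{cxy}\,\overline{u(x)}\,d\mu(x).\tag{1}$$
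These formulas extend $u$ and $v$ to entire functions, and they are symmetric under $(\mu,u)\leftrightarrow(\nu,v)$. Every normalized eigenfunction $u$ of $\mathcal{FF}^*$ with positive eigenvalue belongs to a pair. Orthogonal $u$'s have orthogonal partners $v$. In the Slepian case, $\lambda_k=\frac c{2\pi}\sigma_k^2$ and $\varphi_k=u_k$.

### 2.2 Cauchy transforms and a duality formula

For $f,g$ holomorphic on a disc $|z|\le r$ with $r>1$, define
$$\mathcal Cg(z)=\int\frac{\overline{g(x)}}{z-x}d\mu,\qquad G[f,g](z)=\int\frac{f(x)\overline{g(x)}}{z-x}d\mu,\qquad E[f,g](z)=\int\frac{f(z)-f(x)}{z-x}\,\overline{g(x)}\,d\mu .$$
The same symbols are used with $\nu$ for functions on the frequency side. Off the support of $\mu$,
$$f\,\mathcal Cg=G[f,g]+E[f,g].\tag{2}$$
Here $E[f,g]$ is holomorphic in the disc. The function $G[f,g]$ is holomorphic for $|z|>1$, where it is bounded by $\|f\|\|g\|/(|z|-1)$. Consequently,
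$$E[f,g](z)=\oint_r\frac{f(\zeta)\,\mathcal Cg(\zeta)}{\zeta-z}d\zeta\quad(|z|<r),\qquad \int f\bar g\,d\mu=\oint_r f\,\mathcal Cg\,dz.\tag{3}$$
Since $\operatorname{Re}(1-\zeta)^{-1}>1/2$ for $|\zeta|<1$, we also have
$$\operatorname{Re}\big(zG[f,f](z)\big)\ge\tfrac12\|f\|^2\qquad(|z|>1).\tag{4}$$

A polynomial $P$ is orthogonal to all polynomials of lower degree if and only if $E[P,P]\equiv0$. Our aim is to show that $E[u_k,u_k]$ is small. We write $U=\mathcal Cu$ and $V=\mathcal Cv$, and we introduce
$$I_zf(w)=\int_0^we^{cz(w-w')}f(w')\,dw'.$$

**Lemma 1** *Let $(u,v)$ and $(\tilde u,\tilde v)$ be pairs for $\sigma$ and $\tilde\sigma$. For $j\in\{0,1\}$, $r>1$ and $z\in\mathbb C$,*
$$E[u^{(j)},\tilde u](z)=c^{j+1}\,\frac{\tilde\sigma}{\sigma}\oint_r w^j\,V(w)\,I_z\tilde v(w)\,dw.\tag{5}$$

**Proof:** By (1), $u^{(j)}(x)=c^j\sigma^{-1}\int y^je^{cxy}\,\overline{v(y)}\,d\nu$. Insert the identity
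$$\frac{e^{czy}-e^{cxy}}{z-x}=c\int_0^ye^{cz(y-w')}e^{cxw'}dw'$$
and integrate against $\overline{\tilde u(x)}\,d\mu(x)$. By (1) again, the result is $c^{j+1}(\tilde\sigma/\sigma)\int y^j\,\bar v\,I_z\tilde v\,d\nu$. Now apply (3). □

## 3 Simplicity of the small eigenvalues and location of the zeros

From now on $k$ is an integer with $k\ge C_0c$, and we set
$$\varepsilon=c/k,\qquad R=\frac1{700\,\varepsilon}\ge40 .$$

### 3.1 A self-improving estimate

**Definition 1** *An entire function $f$ is regular if $f=pe^h$ near the disc $|z|\le20$, where $p$ is monic of degree $k$ with all zeros in $|z|\le2$, and $h$ is holomorphic with $|h'|\le k/160$ on $|z|\le20$. A pair is regular if both its members are.*

**Lemma 2** *Let $f$ be regular and $|z|\le1/(80\varepsilon)$.*

*(1) For $10\le|w|\le20$, one has $|I_zf(w)|\le\frac{80}k|f(w)|$.*

*(2) If $g$ is entire and $|g|\le B|f|$ on $2\le|w|\le20$, then $|I_zg(w)|\le\frac{80B}k|f(w)|$ for $|w|=20$.*

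**Proof:** Let $0\le\theta\le1$ and $10\le|w|\le20$. For each zero $z_j$ of $p$,
$$\left|\frac{\theta w-z_j}{w-z_j}\right|=\left|\theta-(1-\theta)\frac{z_j}{w-z_j}\right|\le1-\tfrac34(1-\theta).$$
Also $|h(\theta w)-h(w)|\le k(1-\theta)/8$. Hence
$$|f(\theta w)|\le e^{-k(1-\theta)/2}|f(w)|.$$
Since $|czw|\le k/4$, integration along the segment $[0,w]$ gives (1).

For (2), it suffices to show that $|g(\theta w)|\le Be^{-k(1-\theta)/2}|f(w)|$. This is clear for $\theta\ge1/10$. For smaller $\theta$, the maximum principle gives
$$|g(\theta w)|\le B\max_{|\zeta|=2}|f(\zeta)|\le B\,(4/18)^ke^{22k/160}|f(w)|\le Be^{-k}|f(w)|.\qquad\square$$

**Lemma 3** *Let $(u,v)$ be a regular pair. Then*
$$|E[u,u](z)|\le169\,\varepsilon\quad(|z|\le R),\qquad |z\,u(z)U(z)|\ge\tfrac14\quad(1<|z|\le R).\tag{6}$$
*Moreover, $u=pe^h$ on $|z|\le R$, where $p$ is monic of degree $k$ with all zeros in the closed unit disc, and $|h'|\le Cc$. The same holds for $v$.*

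**Proof:** Let $M$ be the larger of the maxima of $|uU|$ and $|vV|$ on the circle of radius 20. By (5) and Lemma 2, both $|E[u,u]|$ and $|E[v,v]|$ are at most $1600\,\varepsilon M$ on $|z|\le R$. Then (2) gives $M\le\frac1{19}+\frac M2$, so $M\le\frac2{19}$. This proves the first bound in (6).

The second bound follows from (2) and (4), because $169\,\varepsilon R<1/4$. It shows that $u$ has no zeros in $1<|z|\le R$, which gives the factorization.

It remains to bound $h'$. Formula (5) with $j=1$ gives $|E[u',u]|\le Cc\varepsilon$ on $|z|\le R$. On $|z|=20$ we have $|u'/u|\le k$, so that
$$G[u',u]=(u'/u)\,uU-E[u',u]=O(k).$$
Next, (1) yields
$$\int u'\bar u\,d\mu=c\,y_*,\qquad y_*:=\int y|v|^2d\nu.\tag{7}$$
Thus $z^2G[u',u]-cy_*z$ is holomorphic for $|z|>1$, including at infinity. By the maximum principle it is $O(k)$ for $|z|\ge20$. On $|z|=R$, we obtain from (6)
$$|u'/u|\le4|z\,u'U|\le4\big(c+Ck/R+CRc\varepsilon\big)\le Cc .$$
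On the same circle, $|p'/p|\le k/(R-1)\le Cc$. The maximum principle applied to $h'=u'/u-p'/p$ concludes the proof. □

We take $C_0$ so large that Lemma 3 gives $|h'|\le k/320$. Its conclusion is then strictly stronger than regularity.

### 3.2 Separation from the other singular values

**Lemma 4** *Let $(u,v)$ be a regular pair for $\sigma$. Let $(\tilde u,\tilde v)$ be any pair for $\tau\sigma$ with $\tilde u\perp u$. Then $\min(\tau,1/\tau)\le C\varepsilon$. If $\tau\ge1$, then also $|\tilde u|\le C|u|$ on $|z|=20$.*

**Proof:** Let $X$, $Y$, $Y'$ be the maxima over the disc of radius 20 of $|E[u,\tilde u]|$, $|E[\tilde v,v]|$, $|E[\tilde u,u]|$, respectively. Put $\tilde U=\mathcal C\tilde u$.

By (2), $|u\tilde U|\le1+X$ on $|z|=20$. The symmetric form of (5) reads
$$E[\tilde v,v](w)=\frac c\tau\oint_{20}\tilde U(z)\,I_wu(z)\,dz.$$
Lemma 2(1) therefore gives $Y\le C\varepsilon(1+X)/\tau$.

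On $2\le|w|\le20$ we have $|\tilde vV|\le1+Y$, and $|vV|\ge1/80$ by (6). Hence $|\tilde v|\le80(1+Y)|v|$ there. Formula (5) and Lemma 2(2) give $X\le C\varepsilon\tau(1+Y)$.

For $C_0$ large, these two inequalities imply the first two bounds below. The third follows by exchanging the roles of $u$ and $v$:
$$X\le C(\varepsilon\tau+\varepsilon^2),\qquad Y\le C(\varepsilon/\tau+\varepsilon^2),\qquad Y'\le C(\varepsilon/\tau+\varepsilon^2).$$

Orthogonality allows us to replace $\frac1{z-x}$ by $\frac{x}{z(z-x)}$ in $G[u,\tilde u]$ and $G[\tilde u,u]$. So, on $|z|=20$,
$$|u\tilde U|\le\tfrac1{380}+X,\qquad|\tilde uU|\le\tfrac1{380}+Y',\qquad|uU|\ge\tfrac1{80}.$$
The last two inequalities prove the assertion for $\tau\ge1$.

Suppose now that $\min(\tau,1/\tau)>C_1\varepsilon$, with $C_1$ a large absolute constant. Then $X,Y'\le1/380$, and on $|z|=20$,
$$|\tilde u\tilde U|=\frac{|u\tilde U|\,|\tilde uU|}{|uU|}\le\frac{80}{190^2}<\frac1{20}.$$
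This contradicts $\oint_{20}\tilde u\tilde U\,dz=\|\tilde u\|^2=1$. □

For $C_0$ large, Lemma 4 excludes $\tau=1$. A singular value which has a regular pair is therefore simple.

### 3.3 Deformation from the unit circle

**Theorem 1** *Let $\mu,\nu$ be finite positive measures on the closed unit disc with infinite supports. Let $c>0$ and $k\ge C_0c$. Then $\sigma_k$ is simple, and*
$$\sigma_{k+1}\le\frac{Cc}k\,\sigma_k,\qquad\sigma_k\le\frac{Cc}k\,\sigma_{k-1}.$$
*Its pair $(u_k,v_k)$ is regular and satisfies the conclusions of Lemma 3. In particular, $u_k$ has exactly $k$ zeros in $|z|\le k/(700c)$, all in the closed unit disc.*

**Proof:** Let $\mu_0=\nu_0$ be normalized arclength on the unit circle. For $0\le t\le1$, put $\mu_t=(1-t)\mu_0+t\mu$ and $\nu_t=(1-t)\nu_0+t\nu$.

Let $d_t$ and $d_t'$ be the densities of these measures with respect to $\mu_0+\mu$ and $\nu_0+\nu$. The singular values $\sigma_j(t)$ are those of the kernel $\sqrt{d_t(x)}\,e^{cxy}\sqrt{d'_t(y)}$ on fixed $L^2$ spaces. This kernel is continuous in $t$ for the Hilbert–Schmidt norm, so $\sigma_k(t)$ is continuous and positive.

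By (1), pairs for $\sigma_k(t)$ are bounded on compact sets, uniformly in $t$. Hence, if $t_n\to t$, any sequence of pairs for $\sigma_k(t_n)$ has a subsequence converging locally uniformly. The limit is a pair for $\sigma_k(t)$.

Let $\mathcal S$ be the set of those $t$ for which $\sigma_k(t)$ has a regular pair.

*The set contains $0$.* At $t=0$, the pairs are $(x^j,y^j)$, with singular values $c^j/j!$. This sequence starts at 1 and is unimodal. Since $k>ec$, it is decreasing at $j=k$, and $c^k/k!<1$. Thus $\sigma_k(0)=c^k/k!$, and $(x^k,y^k)$ is regular.

*The set is closed.* The factorizations given by Lemma 3 pass to nonzero locally uniform limits.

*The set is open.* Let $t\in\mathcal S$. By Lemma 4, the pair for $\sigma_k(t)$ is unique up to unimodular factors. If $t_n\to t$, pairs for $\sigma_k(t_n)$ therefore converge to it along subsequences, up to such factors. The limit satisfies the strict conclusions of Lemma 3. By Hurwitz's theorem, the approximating pairs are eventually regular.

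So $1\in\mathcal S$. Lemma 4, applied to $u_{k\pm1}$, gives the two ratios. □

Write $E=E[u_k,u_k]$ and $u_k=pe^h$. Cauchy's estimates on $|z|\le R$ give
$$|E'(z)|\le C\varepsilon^2,\qquad|h''(z)|\le Cc\varepsilon\qquad(|z|\le20).\tag{8}$$

The oscillation theorem for PSWF now extends to symmetric spectra.

**Corollary 1** *In the Slepian case with $\Omega=-\Omega$ and $k\ge C_0c$, the function $\varphi_k$ has exactly $k$ zeros in $[-1,1]$, all simple.*

**Proof:** The kernel of $\mathcal{TPT}$ is real, so $\varphi_k$ may be taken real on $\mathbb R$. Let $z_0$ be a zero in the closed unit disc which is nonreal or multiple. Form the divided difference of $E$ at $z_0$ and $\bar z_0$, interpreted as $E'(z_0)$ if $z_0$ is real. It equals
$$\int_A\frac{\varphi_k(x)^2}{|z_0-x|^2}\,dx\ge\frac14.$$
For $C_0$ large, this contradicts (8). □

**Remark 1** If $\nu$ is the image of $\mu$ under conjugation, $\mathcal F$ becomes the operator with kernel $e^{cx\bar x'}$ on $L^2(\mu)$. Theorem 1 therefore also covers Seip's doubly orthogonal sequences [14] for bounded sets in the Bargmann space.

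## 4 Asymptotics in terms of orthogonal polynomials

Let $P_k$ and $Q_k$ be the orthonormal polynomials of $\mu$ and $\nu$, with leading coefficients $\gamma_k(\mu),\gamma_k(\nu)>0$. In the Fourier case the zeros of $Q_k$ are purely imaginary, and we denote their mean by $i\beta_k$. Put
$$\eta=c(1+c)/k.$$

**Theorem 2** *In the Fourier case, for $k\ge C_0c$,*
$$\sigma_k=\frac{c^k}{k!\,\gamma_k(\mu)\gamma_k(\nu)}\,e^{O(\eta)}.\tag{9}$$
*Moreover, there is a constant $\theta$ with $|\theta|=1$ such that*
$$\big\|u_k-\theta e^{ic\beta_kx}P_k\big\|_{L^2(\mu)}\le C\eta.\tag{10}$$

**Proof:** Write $u=u_k=pe^h$ and $v=v_k=qe^g$. Put $E=E[u,u]$, $G=G[u,u]$ and $x_*=\int x|u|^2d\mu$. Let $\alpha$ be the mean of the zeros $z_j$ of $p$, and $\beta$ the mean of the zeros of $q$.

*Step 1: the means.* At a nonreal zero, (2) gives $G(z_j)=-E(z_j)$. Since $|\operatorname{Im}G(z_j)|\ge|\operatorname{Im}z_j|/4$, we get $\operatorname{Im}\alpha=O(\varepsilon)$. Likewise $\operatorname{Re}\beta=O(\varepsilon)$.

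*Step 2: the value $E(0)$.* Put $\omega=I_0v/v$. Lemma 2 gives $|\omega|\le80/k$ on $10\le|w|\le20$, so $\omega'=O(1/k)$ on $|w|=15$. We have
$$\omega'+\omega\,(q'/q+g')=1,$$
and $\operatorname{Re}(wq'/q)\ge k/2$ for $|w|>1$. Therefore $\omega=q/q'+O((1+c)/k^2)$ on $|w|=15$.

At infinity, $q/q'=(w-\beta)/k+O(1/w)$ and $G[v,v]=1/w+y_*/w^2+O(w^{-3})$. By (5), (2) and (6),
$$kE(0)=kc\oint_{15}\omega\,\big(G[v,v]+E[v,v]\big)\,dw=c(y_*-\beta)+O(\eta).\tag{11}$$

*Step 3: two moments.* Use $u'U=(p'/p+h')(G+E)$ in (3) and compute residues:
$$\int u'\bar u\,d\mu=\sum_jE(z_j)+\int h'|u|^2d\mu,$$
$$\int xu'\bar u\,d\mu=k+\sum_jz_jE(z_j)+\int xh'|u|^2d\mu .$$
By (8), replacing $E$ and $h'$ by their values at 0 costs $O(c\varepsilon)$, which is $O(\eta)$. With (7) and (11), the first identity gives
$$h'(0)=c\beta+O(\eta).\tag{12}$$
The second then gives
$$\int xu'\bar u\,d\mu=k+c(\alpha y_*-\alpha\beta+x_*\beta)+O(\eta).$$
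Here $x_*$ is real and $y_*$ is imaginary. By Step 1, the real part of the integral is $k+O(\eta)$.

*Step 4: the singular value.* As Fuchs [6] did for the PSWF, we differentiate with respect to $c$. On $0<c\le k/C_0$ the singular value is simple, and $(\partial_c\mathcal F)\bar v=\sigma_k\,xu'/c$. Hence
$$\frac d{dc}\log\frac{\sigma_k}{c^k}=\frac1c\Big(\operatorname{Re}\int xu'\bar u\,d\mu-k\Big)=O\Big(\frac{1+c}k\Big).\tag{13}$$

Let $c\to0$ with $k$ fixed. By Lemma 3, along a subsequence $u$ converges locally uniformly to a normalized polynomial $P$ of degree $k$ with $E[P,P]\equiv0$. So $P$ is a unimodular multiple of $P_k$. In the same way, $v$ tends to a unimodular multiple of $Q_k$.

By (1), $\sigma_kv^{(k)}(0)=c^k\int x^k\bar u\,d\mu$. It follows that
$$\frac{\sigma_k}{c^k}\longrightarrow\frac1{k!\,\gamma_k(\mu)\gamma_k(\nu)}.$$
Integrating (13) proves (9).

*Step 5: near orthogonality.* Let $r$ be a polynomial of degree less than $k$. Put $f=re^h$ and $M=\max_{|z|=20}|r/p|$. Then $|r/p|\le M$ for $|z|\ge20$, and
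$$fU=(r/p)(G+E).$$
The term $(r/p)G$ is holomorphic for $|z|>1$ and is $O(z^{-2})$, so it contributes nothing to either integral in (3). On the circle of radius 40, these integrals give
$$\max_{|z|\le20}|E[f,u]|\le C\varepsilon M,\qquad\Big|\int f\bar u\,d\mu\Big|\le C\varepsilon M.$$
By (2) and (6), $M/80\le\|f\|/19+C\varepsilon M$. Thus $M\le C\|f\|$, and
$$\Big|\int re^h\,\bar u\,d\mu\Big|\le C\varepsilon\,\|re^h\|.\tag{14}$$

*Step 6: the singular function.* We may assume that $\eta$ is below a small absolute constant, since otherwise (10) is trivial. By (8), (12) and Step 1,
$$h(z)=h(0)+ic(\operatorname{Im}\beta)z+O(\eta)\qquad(|z|\le20).\tag{15}$$
Hence $|e^{h-h(0)}|=1+O(\eta)$ on $[-1,1]$. The polynomial $\tilde p=e^{h(0)}p$ thus has norm $1+O(\eta)$. By (14), its projection onto the polynomials of lower degree has norm $O(\eta)$. Therefore, for some $|\theta|=1$,
$$\|\tilde p-\theta P_k\|\le C\eta.\tag{16}$$

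The same argument gives $e^{g(0)}q=\kappa Q_k+r$, with $|\kappa|=1+O(\eta)$, $\deg r<k$ and $\|r\|\le C\eta$. The coefficient of $w^{k-1}$ in $r$ is at most $C\eta\,\gamma_{k-1}(\nu)$ in modulus. Also $\gamma_{k-1}(\nu)\le\gamma_k(\nu)$, because $\nu$ lives in the unit disc. Comparing sums of zeros gives $k|\beta-i\beta_k|\le C\eta$.

We may therefore replace $\operatorname{Im}\beta$ by $\beta_k$ in (15). Together with (16), this proves (10). □

**Remark 2** For $A=\Omega=[-1,1]$, the main term of (9) is
$$\frac{\sqrt\pi\,c^k(k!)^2}{(2k)!\,\Gamma(k+3/2)},$$
the familiar one for the PSWF. For finite unions of intervals, Widom's theory [17] describes $\gamma_k$ and $P_k$ through potential theory. Theorem 2 transfers this description to the Slepian functions.

## 5 Preconditioning and sparse recovery

We now restrict ourselves to the Slepian case. For an interval $I=(a,b)$, set
$$w_I(t)=\frac1{\sqrt{(t-a)(b-t)}}.$$

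### 5.1 Amplitude estimate for large indices

The next lemma converts a bound on $E$ into a pointwise bound. Its proof combines the classical product identity for the Hilbert transform with Harnack's inequality.

**Lemma 5** *Let $f$ be entire and $I=(a,b)\subset A$. Then*
$$|f(t)|^2\le C\Big(\|f\|^2_{L^2(A)}+\max_{|z|\le3}|E[f,f](z)|\Big)\,w_I(t),\qquad t\in I.$$

**Proof:** Normalize the bracket to be 1. Put $F=\mathcal Cf$, $G=G[f,f]$ and $E=E[f,f]$. For any function $\phi$, write $\phi^*(z)=\overline{\phi(\bar z)}$. In the upper half-plane, define
$$W_0=FF^*+2\pi iG,\qquad W=W_0+\pi i(E+E^*).$$

Let $H(t)=\mathrm{p.v.}\int_A\overline{f(x)}\,(t-x)^{-1}dx$. The boundary values of $F$ and $F^*$ are $H-i\pi\bar f\chi_A$ and $\bar H-i\pi f\chi_A$. That of $G$ is $\mathrm{p.v.}\,G-i\pi|f|^2\chi_A$.

The product $FF^*$ belongs to the Hardy space $H^1$, and $\operatorname{Re}(2\pi iG)$ is the Poisson integral of $2\pi^2|f|^2\chi_A$. Hence $\operatorname{Re}W_0$ is the Poisson integral of
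$$\Theta=|H|^2+\pi^2|f|^2\chi_A\ge0,\qquad\int_{\mathbb R}\Theta\le2\pi^2.$$
It follows that $\phi=\operatorname{Re}W+2\pi$ satisfies
$$0\le\phi(z)\le\frac{2\pi}{\operatorname{Im}z}+4\pi\qquad(|z|<3,\ \operatorname{Im}z>0).$$

The function $W$ is continuous up to $I$, since the densities are analytic there. On $I$ we have $fH=\mathrm{p.v.}\,G+E$, and $\mathrm{p.v.}\,G$ is real. Therefore
$$\operatorname{Im}W=2\pi\big(-\operatorname{Re}(fH)+\mathrm{p.v.}\,G+\operatorname{Re}E\big)=0\quad\text{on }I.$$
By Schwarz reflection, $\phi$ extends to a nonnegative harmonic function on $\{|z|<3\}\setminus(\mathbb R\setminus I)$. On $I$, it satisfies $\phi\ge\Theta\ge\pi^2|f|^2$.

Let $t_0$ be the midpoint of $I$ and $\ell\le1$ its half-length. Harnack's inequality in $|z-t_0|<\ell$ gives
$$\phi(t)\le C\phi(t_0+i\ell/2)\le C/\ell\qquad(|t-t_0|\le\ell/2).$$

Near $b$, put $\zeta_0=\sqrt{\ell/2}$. The function $\zeta\mapsto\phi(b-\zeta^2)$ is nonnegative and harmonic in $|\zeta-\zeta_0|<\zeta_0$. For $0<\zeta\le\zeta_0$, Harnack's inequality gives
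$$\phi(b-\zeta^2)\le\frac{2\zeta_0}\zeta\,\phi(b-\ell/2)\le\frac C{\zeta\sqrt\ell}.$$
This is the required bound at $t=b-\zeta^2$. The endpoint $a$ is symmetric. □

**Theorem 3** *Let $A,\Omega\subset[-1,1]$ have positive measure, and let $k\ge C_0c$. On every interval $I\subset A$,*
$$|\varphi_k(t)|^2\le C\,w_I(t),\tag{17}$$
$$\big|\varphi_k(t)-\theta e^{ic\beta_kt}P_k(t)\big|\le C\,\frac{(1+c)^2}k\sqrt{w_I(t)},\tag{18}$$
*where $\theta$ and $\beta_k$ are as in Theorem 2.*

**Proof:** Inequality (17) follows from (6) and Lemma 5. Lemma 5 also applies to $P_k$, since $E[P_k,P_k]=0$. In proving (18), we may therefore assume that $\eta'=(1+c)^2/k$ is small. Put $u=\varphi_k$ and $f=\theta e^{ic\beta_kz}P_k$.

For $\deg r\le k$ we have $r\,\mathcal CP_k=G[r,P_k]$. With (4), this gives $|r|\le C\|r\|\,|P_k|$ on $|z|=20$. By (15) and (16),
$$u=f\,(1+O(\eta'))\qquad(|z|=20).$$

Next, put $\psi(z)=e^{-ic\beta_kz}$. By (2), $\mathcal Cf=\bar\theta\,(\psi\,\mathcal CP_k-E[\psi,P_k])$. We estimate the last term by (3) on the circle of radius 40, where $|\mathcal CP_k|\le1/|P_k|$. On $|z|=20$, this yields
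$$f\,\mathcal Cf=G[f,f]+O\big(e^{60c}(21/39)^k\big)=G[f,f]+O(1/k).$$
By (10) and (6), the right-hand side is $uU+O(\eta')$. Since $|uU|\ge1/80$, we obtain $\mathcal Cf=U(1+O(\eta'))$ on this circle.

Thus $d=u-f$ satisfies $d\,\mathcal Cd=O(\eta'^2)$ on $|z|=20$. Also $\|d\|\le C\eta'$. By (2) and the maximum principle, $E[d,d]=O(\eta'^2)$ on $|z|\le20$. Lemma 5 applied to $d$ gives (18). □

**Remark 3** The condition $k\gtrsim c$ cannot be weakened in order. For the PSWF with $2\le k<2c/\pi-1$, the Sturm–Liouville eigenvalue satisfies $\chi_k\le2c(k+1)$ by [2], Proposition 2. Hence
$$\int_{-1}^1 t^2\varphi_k(t)^2\,dt\le\frac{\chi_k}{c^2}\le\frac{2(k+1)}c.$$
When $k/c\to0$, the mass of $\varphi_k$ concentrates at the origin, and (17) fails.

### 5.2 The first indices and series of Legendre polynomials

Let $K=\lceil C_0c\rceil$. As in [9], we treat the functions $\varphi_j$ with $j<K$ through their Legendre expansions. Let $L_n^I$ be the orthonormal Legendre polynomials of $I$. Lemma 5, with $A=I$, contains Bernstein's bound $|L_n^I|^2\le Cw_I$.

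**Lemma 6** *There is an integer $D\le C(1+c)$, depending only on $c$, such that for every $j<K$ and every interval $I\subset A$,*
$$\Big|\varphi_j-\sum_{n<D}\langle\varphi_j,L_n^I\rangle_{L^2(I)}\,L_n^I\Big|\le C\sqrt{w_I}\quad\text{on }I.$$

**Proof:** Write $\varphi_K=pe^h$. By Lemma 4, $|\varphi_j|\le C|\varphi_K|$ on $|z|=20$. Division of $\varphi_je^{-h}$ by $p$ gives
$$\varphi_j=re^h+pe^hg,\qquad\deg r<K,\qquad g(z)=\oint_{20}\frac{\varphi_j(\zeta)}{\varphi_K(\zeta)}\,\frac{d\zeta}{\zeta-z}.$$
Thus $|g|\le C$ on $|z|\le3$. Both $pe^h$ and $re^h$ therefore have norm at most $C$ in $L^2(I)$.

Let $\mathcal E$ be the ellipse whose foci are the endpoints of $I$ and whose semi-axes add up to $|I|$. It lies in $|z|\le3$. A polynomial $P$ of degree at most $K$ satisfies
$$\max_{\mathcal E}|P|\le2^K\max_I|P|\le2^K(K+1)\,|I|^{-1/2}\|P\|_{L^2(I)}.$$
Moreover, $h$ varies by at most $Cc\le CK$ on $|z|\le3$. Consequently $|\varphi_j|\le e^{CK}|I|^{-1/2}$ on $\mathcal E$.

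The classical estimate for polynomial approximation of analytic functions now gives
$$|\langle\varphi_j,L_n^I\rangle|\le e^{CK}2^{-n}.$$
If $D$ is a sufficiently large absolute multiple of $K$, these bounds add up to at most 1 over $n\ge D$. □

### 5.3 Restricted isometry and exact recovery

The restricted isometry constant $\delta_s$ of a matrix $\Psi$ is the maximum of $\big|\|\Psi x\|_2^2-1\big|$ over all $s$-sparse unit vectors $x$. We use two known results.

- **Sampling** ([3], Theorem 1.1). Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb C^n$ whose coordinates are bounded by $B$. Let $T$ be a subset of $\{\|a\|_1\le\sqrt{s'}\}$, and let $\delta$ be smaller than a certain absolute constant. Suppose that $m\ge CB^2\delta^{-2}s'\log(en)\log^2(s'B^2/\delta)$. Then, with probability exceeding $1-2e^{-\delta^2m/(s'B^2)}$,
$$\sup_{a\in T}\Big|\frac1m\sum_i|\langle a,X_i\rangle|^2-\mathbb E|\langle a,X\rangle|^2\Big|\le C\delta\Big(1+\sup_{a\in T}\mathbb E|\langle a,X\rangle|^2\Big).$$

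- **Decoding** ([5], Theorem 6.12). Suppose that $\delta_{2s}\le1/2$ and $\|y-\Psi x\|_2\le e$. Then every minimizer $x^*$ of $\|z\|_1$ subject to $\|y-\Psi z\|_2\le e$ satisfies
$$\|x-x^*\|_2\le\frac C{\sqrt s}\min_{\|z\|_0\le s}\|x-z\|_1+Ce.\tag{19}$$

Suppose that $A$ is the union of $J$ disjoint intervals $I_1,\dots,I_J$. Define the probability density $\varrho=w_{I_l}/(\pi J)$ on $I_l$. It is the average of the Chebyshev densities of the components.

**Theorem 4** *Let $A\subset[-1,1]$ be a union of $J$ disjoint intervals, let $\Omega\subset[-1,1]$ have positive measure, and let $c>0$. Draw $t_1,\dots,t_m$ independently with density $\varrho$, and put*
$$\Psi_{ik}=\frac{\varphi_k(t_i)}{\sqrt{m\,\varrho(t_i)}},\qquad0\le k<N.$$
*Let $s\ge1$, $0<\delta<1$ and $S=J(s+c)$. If*
$$m\ge C\delta^{-2}S\,\log^2(2S/\delta)\,\log(N+S),$$
*then $\delta_{2s}(\Psi)\le\delta$ with probability at least $1-2e^{-\delta^2m/(CS)}$. For $\delta=1/2$, estimate (19) then holds for all $x\in\mathbb C^N$. In particular, every $s$-sparse vector is recovered exactly from noiseless samples.*

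**Proof:** Extend the Legendre polynomials of each component by zero. Let $\Pi$ be the orthogonal projection of $L^2(A)$ onto the functions which are polynomials of degree less than $D$ on each $I_l$. Consider the dictionary made of three families:

- the functions $\varphi_k$ with $K\le k<N$;
- the remainders $\varphi_j-\Pi\varphi_j$ with $j<\min(K,N)$;
- the functions $g_{n,n'}=\sum_le^{2\pi iln'/J}L_n^{I_l}$ with $0\le n<D$ and $0\le n'<J$.

It has at most $N+JD$ elements. By Theorem 3 and Lemma 6, each of them is bounded by $C\sqrt{J\varrho}$.

The $JD$ functions $g_{n,n'}$ are orthogonal, have norm $\sqrt J$ and span the range of $\Pi$. Any vector of norm at most 1 in this range therefore has coefficients of $\ell^1$ norm at most $\sqrt D$ on them.

Let $x$ be a $2s$-sparse unit vector and $f=\sum_kx_k\varphi_k$. Then
$$f=\sum_{k\ge K}x_k\varphi_k+\sum_{j<K}x_j(\varphi_j-\Pi\varphi_j)+\Pi\Big(\sum_{j<K}x_j\varphi_j\Big).$$
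This represents $f$ in the dictionary with $\ell^1$ norm at most $\sqrt{2s}+\sqrt D\le C\sqrt{s+c}$.

Let $T$ be the set of these representations. Let $X$ be the conjugated vector of dictionary values at a random point $t$, divided by $\sqrt{\varrho(t)}$. For $a\in T$ representing $f$,
$$\mathbb E|\langle a,X\rangle|^2=\|f\|_{L^2(A)}^2=1,\qquad\frac1m\sum_i|\langle a,X_i\rangle|^2=\|\Psi x\|_2^2.$$
The sampling result applies with $B^2=CJ$, $s'=C(s+c)$ and $\delta/C$ in place of $\delta$. The decoding result gives the rest. □

**Remark 4** For $J=1$, the products $cs$ and $c^2s$ of [9] are replaced by the sum $s+c$, and there is no restriction on $\lambda_{N-1}$. The sampling density depends on neither $\Omega$ nor $c$. For fixed $c$ and $J$, the dependence on $s$ is optimal up to logarithms. We do not claim that the dependence on $c$ or $J$ is optimal.

## 6 Conclusion and outlook

Several properties of the PSWF are usually derived from the commuting differential operator: simple eigenvalues, the count of zeros, closeness to orthogonal polynomials, and weighted uniform bounds. We have shown that, for $k\ge C_0c$, they have counterparts for all time and frequency sets of positive measure in $[-1,1]$. They all follow from the duality formula (5). For time sets made of finitely many intervals, they lead to sparse recovery with Chebyshev preconditioning on each component.

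Two questions remain. The first is to describe the eigenfunctions between the transition region and the index $C_0c$, where the geometry of the two sets must play a role. The second is to find a substitute for (5) in several variables, where the factorization $u=pe^h$ is no longer available.
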